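# Staggered Fiscal Years Take a Trial & Error Duopoly from Collusion to Cournot

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huck, Normann, and Oechssler showed that Cournot duopolists collude if each repeats a change of output that raised its profit and reverses one that lowered it. Their firms close their books on the same day. This note lets the closing dates differ by a fraction $\varphi\le 1/2$ of a year. Assume their curvature conditions and a capacity bound, fix any mistake probability in $(0,1/2)$, and let the step size vanish. Then the duopoly converges from every initial state to the conjectural variations equilibrium with conjecture $1-2\varphi$. An offset of half a year yields exactly the Cournot–Nash equilibrium. With more firms, an analogous formula holds locally if there are two nearby closing dates and mistakes are sufficiently rare. For any number of firms and any dates that are not all equal, the process cannot converge to a Pareto efficient outcome in which all firms produce.

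JEL classification numbers: C72, C73, L13.

## 1 Introduction

This note asks what trial & error learning does when firms keep different calendars. The rule is due to Huck, Normann, and Oechssler (1998, 2004), henceforth HNO. Once a year a firm moves its output by one small step. If this year's profit exceeds last year's, it takes another step in the same direction, and otherwise it turns around. Occasionally it makes a mistake. HNO prove that two such firms reach a collusive outcome, and their simulations indicate the same for up to ten firms.

A firm needs to know nothing about its rivals to use this rule. Yet the model does have the firms agree on one thing, the day on which the year ends. Suppose instead that one duopolist closes its books a fraction $\varphi\le1/2$ of a year after the other. Each still compares its own annual profits and follows the same rule.

For a fixed mistake probability and a vanishing step size, and under the conditions on demand, cost and capacity in Section 2, the outcome can be determined exactly. From any initial state, outputs converge to the solution of

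$$p(Q)+(2-2\varphi)\,q_i\,p'(Q)=C_i'(q_i),\qquad i=1,2 .$$

The firms thus behave as if they held the conjectural variation $1-2\varphi$. A common closing date gives the collusive outcome of HNO, an offset of six months gives Cournot–Nash, and every conjecture in between belongs to some calendar. The conjecture does not depend on demand, on costs, or on how often the firms err.

Two further results concern $n$ firms. If there are two nearby closing dates and mistakes are sufficiently rare, the process converges locally to the equilibrium in which a firm holds the conjecture $1$ about rivals with its own date and $1-2\varphi$ about the others. For arbitrary dates there is a global bound, which rules out convergence to a Pareto efficient outcome with all firms active unless the dates coincide.

The closest study of the rule itself is Izquierdo and Izquierdo (2015), whose simulations show that small independent payoff shocks typically push it toward Nash equilibrium. Here payoffs are free of shocks. The idea that timing matters for simple rules is old: Kelley et al. (1962) observed that win-stay, lose-change produces cooperation in the minimal social situation with simultaneous moves but need not with alternating ones. Conjeaud, Abel, and Kalogeratos (2026) find numerically that stateless Q-learners collude less when their updates are less synchronous.

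Conjectural variations have been derived before, for example as a reduced form of a repeated game by Cabral (1995). The nearest result is that of Light and Wang (2026). They show that sellers who estimate demand from correlated price experiments converge, under conditions on demand, to a conjectural variations equilibrium (see also Hansen, Misra, and Pai, 2021). In their model the joint distribution of the experiments is a primitive, and the conjectures are projection coefficients computed from it. In the present model all randomness is independent across firms. Whatever correlation their moves have is generated by the rule and varies with outputs and with the mistake probability. That the limit depends on the calendar alone appears to be new.

Section 2 sets up the process and solves the duopoly. Section 3 turns to more firms, and Section 4 concludes.

## 2 Trial & error learning with staggered years

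There are $n\ge2$ firms. Firm $i$ earns profit at the rate $\Pi_i(\mathbf q)=p(Q)q_i-C_i(q_i)$, where $Q=\sum_j q_j$. All functions are twice continuously differentiable on $\mathbb R_+$, and

$$p'<0,\qquad p'+nQp''<0,\qquad C_i'>0,\qquad C_i''\ge0. \tag{1}$$

For $n=2$ these are the curvature conditions of HNO. As with linear demand, $p$ becomes negative for large $Q$, because $Q^{1/n}p'(Q)$ is decreasing. Outputs lie on the grid $\{0,\delta,2\delta,\dots,K\}$, where the capacity $K$ satisfies

$$p(K)+Kp'(K)<C_i'(K),\qquad p(K)>C_i'(0)\qquad\text{for all } i. \tag{2}$$

So a firm can exceed its monopoly output but cannot shut out a rival on its own. Such a $K$ exists under HNO's assumption that every monopoly price exceeds every $C_i'(0)$.

Time is continuous, and the firms have *closing dates* $\varphi_i\in[0,1)$. Year $t$ of firm $i$ is the interval $[t+\varphi_i,\,t+1+\varphi_i)$. During that year it produces

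$$q_i^t=q_i^{t-1}+\delta s_i^t,$$

where $s_i^t\in\{-1,+1\}$ is its *move*. The move is said to be *in force* throughout the year. The firm's annual profit $\pi_i^t$ is the integral of $\Pi_i$ over its year $t$. At the end of the year it *plans* the move

$$s_i^t\cdot\operatorname{sign}(\pi_i^t-\pi_i^{t-1}),$$

tossing a coin if profit is unchanged. With probability $\varepsilon\in(0,1/2)$, independently across firms and years, it makes a mistake and does the opposite. A firm at $0$ always expands, and a firm at $K$ always contracts. The outputs of three consecutive years form a finite Markov chain. With equal dates this is the process of HNO, except that firms never pause after a tie or at the boundary.

HNO let $\varepsilon$ vanish on a fixed grid. Here $\varepsilon$ is fixed and the grid becomes fine. Say that the process *settles in* a closed set $S$ from a set $N$ if there is a $T$ with the following property. For every $r>0$ there is an $a>0$ such that

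$$\Pr\left(\operatorname{dist}(\mathbf q^t,S)\le r\ \text{ for all } T/\delta\le t\le e^{a/\delta}\right)\ge 1-e^{-a/\delta}$$

for all small $\delta$ and all initial states with outputs in $N$. If $S=\{\mathbf q\}$, the process *converges* to $\mathbf q$. It does so *locally* if $N$ is a neighborhood of $\mathbf q$ and *globally* if $N=[0,K]^n$. In the global case every stationary distribution puts all but an exponentially small mass near $S$.

Define

$$G_i(x,Q;\theta)=p(Q)+\theta x\,p'(Q)-C_i'(x).$$

A point $\mathbf q\in(0,K)^n$ is an *equilibrium with conduct* $(\theta_1,\dots,\theta_n)$ if $G_i(q_i,Q;\theta_i)=0$ for all $i$. This is the conjectural variations equilibrium in which the conjectures of firm $i$ about its rivals sum to $\theta_i-1$. Conduct $1$ for all firms is Cournot–Nash. Conduct $n$ for all firms is the collusive outcome of HNO, which maximizes joint profit when costs are identical.

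**Theorem 1** *Consider a duopoly satisfying (1) and (2) whose closing dates are $\varphi\in[0,1/2]$ years apart. For every $\varepsilon\in(0,1/2)$, the process converges globally as $\delta\to0$ to the unique equilibrium with conduct $\theta_1=\theta_2=2-2\varphi$.*

The proof uses four lemmas. They are stated for $n$ firms because Section 3 needs them as well. Write $\rho=1-2\varepsilon$.

*What a firm sees.* At any instant, the output of firm $j$ differs from its output one year earlier by $\delta$ times its move in force. Let $D_i^t$ be the time during firm $i$'s year $t$ for which a rival's move in force is opposite to $s_i^t$, summed over rivals. Integrating the first-order expansion of $\Pi_i$ over the year gives, uniformly in the state,

$$s_i^t\,(\pi_i^t-\pi_i^{t-1})=\delta\,G_i(q_i^t,Q^t;\Theta_i^t)+O(\delta^2),\qquad \Theta_i^t:=n-2D_i^t. \tag{3}$$

Call firm $i$ *$\theta$-small*, *$\theta$-neutral* or *$\theta$-large* at $\mathbf q$ if $G_i(q_i,Q;\theta)$ is positive, zero or negative. Since $G_i$ is nonincreasing in $\theta$, equation (3) has the following consequence for small $\delta$ and outputs near $\mathbf q$.

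> A $\theta$-small firm plans to expand whenever $\Theta_i^t\le\theta$. A $\theta$-large firm plans to contract whenever $\Theta_i^t\ge\theta$.

For $1\le\theta\le n$ and $0\le x\le Q$, condition (1) gives

$$\partial G_i/\partial x<0,\qquad \partial G_i/\partial Q<0. \tag{4}$$

By (2) and (4), a firm at $K$ is $\theta$-large for all such $\theta$. In a duopoly a firm at $0$ is $\theta$-small.

*Limit paths.* Consider a run of $T/\delta$ years and plot $\mathbf q^t$ against $u=\delta t$, interpolating linearly. Each coordinate of the resulting path is 1-Lipschitz. The proofs below compare finitely many bounded random sequences (moves and indicators of events) with their conditional expectations one year earlier. Call the run *$\zeta$-typical* if all partial sums of these martingale differences are at most $\zeta/\delta$ in absolute value. By the Azuma–Hoeffding inequality, this fails with a probability that is exponentially small in $1/\delta$, uniformly in the initial state.

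A *limit path* $\mathbf y$ is a uniform limit of $\zeta$-typical runs along a sequence with $\delta,\zeta\to0$. A *velocity at* $\mathbf q$ is the derivative $\mathbf v=\dot{\mathbf y}(u)$ of a limit path at an interior time with $\mathbf y(u)=\mathbf q$.

To bound a velocity, fix a short interval $[u,u+h]$. Write $\langle Y\rangle$ for the limit, along a subsequence of the runs, of the average of $Y^t$ over the corresponding years. This average is unchanged if $t$ is shifted by one, or if one of the sequences just mentioned is replaced by its conditional expectation. Moreover $\langle s_i\rangle=(y_i(u+h)-y_i(u))/h$. Hence a weak linear inequality that the $\langle s_i\rangle$ satisfy for all small $h$ also holds for $\mathbf v$.

The first lemma is a standard fluid limit argument (compare Dai, 1995, and Roth and Sandholm, 2013).

**Lemma 1** *Let $V$ be Lipschitz on $[0,K]^n$ and let $b,c>0$. Suppose that along every limit path $\dot V\le-c$ at almost every time at which $0<V<2b$. Then the process settles in $\{V\le0\}$ from $\{V\le b\}$.*

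**Proof.** Put $T=2b/c$. A limit path on $[0,2T]$ that starts with $V<2b$ has $V\le0$ on $[T,2T]$. Take $r$ so small that $V$ varies by less than $b$ over distances up to $r$. By the Arzelà–Ascoli theorem there is a $\zeta>0$ such that every $\zeta$-typical run of $2T/\delta$ years with $\delta<\zeta$ lies within $r$ of a limit path.

Thus, except with exponentially small probability, a run starting in $\{V\le b\}$ is within $r$ of $\{V\le0\}$ from year $T/\delta$ to year $2T/\delta$. In particular it is in $\{V\le b\}$ in year $T/\delta$. Restart the argument at each multiple of $T/\delta$ and add up the failure probabilities until year $e^{a/\delta}$, with $a$ small. ■

The second lemma is the main tool. It gives the direction in which a firm drifts without solving for the joint distribution of moves.

Fix a firm $i$. Let $H_i^t$ be the history at the end of its year $t$, including the plans formed at that instant but not the mistakes made then. Let $J^t$ be the event that $q_i^t>0$ and the firm then plans to contract. Put

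$$f_i^t=\Pr(s_i^{t+1}=+1\mid H_i^t),\qquad \lambda_\sigma^t=\Pr(J^{t+1}\mid H_i^t,\ s_i^{t+1}=\sigma),$$

with $\lambda^t_\sigma=0$ if the move $\sigma$ is impossible.

**Lemma 2** *Let $q_i<K$ and $0<\eta\le1$. Suppose that, for small $\delta$ and outputs near $\mathbf q$,*

*(i) $J^t$ and $J^{t+1}$ can both occur only if $s_i^t=s_i^{t+1}$, and*

*(ii) $\lambda_+^t+\lambda_-^t\le1-\eta$.*

*Then every velocity at $\mathbf q$ has $v_i\ge\eta\rho/2$.*

**Proof.** On $J^t$ we have $f_i^t=\varepsilon$, and off $J^t$ we have $f_i^t\in\{1-\varepsilon,1\}$. Drop the indices. Let $\alpha$ and $\beta$ be the averages of the indicators of $J\cap\{s=+1\}$ and $J\cap\{s=-1\}$. Conditioning on the previous year and using (i),

$$\alpha\le\varepsilon\alpha+\langle f\lambda_+\mathbf 1_{J^c}\rangle,\qquad \beta\le(1-\varepsilon)\beta+\langle(1-f)\lambda_-\mathbf 1_{J^c}\rangle .$$

Therefore

$$\alpha+\beta\le\left\langle\left(\frac{f\lambda_+}{1-\varepsilon}+\frac{(1-f)\lambda_-}{\varepsilon}\right)\mathbf 1_{J^c}\right\rangle .$$

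The term in parentheses equals $\lambda_++\lambda_-$ if $f=1-\varepsilon$, and $\lambda_+/(1-\varepsilon)$ if $f=1$. By (ii) it is at most $(1-\eta)(2f-1)/\rho$ in both cases.

Put $A=\langle(2f-1)\mathbf 1_{J^c}\rangle$ and $B=\rho(\alpha+\beta)$. We have shown that $B\le(1-\eta)A$. Also $A+B\ge\rho$, so $A\ge\rho/2$. Hence $\langle s\rangle=\langle 2f-1\rangle=A-B\ge\eta A\ge\eta\rho/2$. ■

The lemma has a mirror image, in which expansion and contraction, and $0$ and $K$, change roles. Its conclusion is $v_i\le-\eta\rho/2$.

Call year $t$ *unanimous* if $s_1^t=\dots=s_n^t$. Whether it is has been determined before any firm's year $t$ ends. Let $\chi=(1-\varepsilon)^n+\varepsilon^n$, and note that $\chi>1/2$ always holds in a duopoly.

**Lemma 3** *Let $\chi>1/2$, $q_i>0$, and $0<q_j<K$ for $j\ne i$. Suppose that, for small $\delta$ and outputs near $\mathbf q$, firm $i$ plans to contract after every unanimous year, and all other firms plan to expand after every year that is not unanimous. Then there is a $c>0$, depending only on $n$ and $\varepsilon$, such that every velocity at $\mathbf q$ satisfies*

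$$\textstyle\sum_jv_j\le-c\qquad\text{or}\qquad v_j>\max\{v_i,c\}\ \text{ for some } j.$$

**Proof.** The assumptions give $f_i^t\le f_j^t$ for all $j$ and $t$. These probabilities lie in $\{0,\varepsilon,1-\varepsilon\}$, so unequal ones differ by at least $\mu=\min\{\varepsilon,\rho\}$. The frequency of years in which they are not all equal is thus at most $\sum_j\langle s_j-s_i\rangle/(2\mu)$.

If they are all equal, every firm has the same plan and is free to follow it. Year $t+1$ is then unanimous provided all or none of the firms draw a mistake. Let mistakes be drawn at the boundary too, without effect, so that this last event has frequency $\chi$. The frequency $U$ of unanimous years therefore satisfies

$$U\ge\chi-\frac1{2\mu}\sum_j\langle s_j-s_i\rangle .$$

Since $\langle s_i\rangle\le\rho(1-2U)$, it follows that

$$v_i\le-\rho(2\chi-1)+\frac\rho\mu\sum_{j\ne i}(v_j-v_i). \tag{5}$$

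Suppose $v_j\le\max\{v_i,c\}$ for all $j$. Then $v_i\ge c$ would contradict (5), so all $v_j$ are at most $c$. Substituting this bound in (5) and solving for $v_i$ gives $v_i\le-nc$ if $c$ is small enough. Hence $\sum_jv_j\le-c$. ■

The last lemma turns these partial facts about velocities into convergence. Its Lyapunov function is built from the backward reaction curves familiar from existence proofs for Cournot equilibrium (Novshek, 1985). When a conduct vector is given, "small" means $\theta_i$-small for firm $i$, and likewise for "neutral" and "large".

**Lemma 4** *Let $\mathbf q^*$ be an equilibrium with conduct $(\theta_i)\in[1,n]^n$. It is the only point of $[0,K]^n$ at which all firms are neutral. Suppose there is a $c>0$ such that all velocities at all points of a neighborhood of $\mathbf q^*$ satisfy the following.*

*(a) Every small firm has $v_i\ge c$.*

*(b) If no firm is small and some firm is large, then $\sum_jv_j\le-c$ or some neutral firm has $v_j\ge c$.*

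*Then the process converges locally to $\mathbf q^*$. If (a) and (b) hold on all of $[0,K]^n$, it converges globally.*

**Proof.** Define

$$W(\mathbf q)=\min\{w\ge Q:\ G_j(q_j,w;\theta_j)\le0\ \text{ for all } j\}.$$

It is finite because $p$ is eventually negative. It is Lipschitz because the second derivative in (4) is bounded away from zero on compact sets.

Clearly $W(\mathbf q^*)=Q^*$. Conversely, let $W(\mathbf q)\le Q^*$. Then $Q\le Q^*$ and $G_j(q_j,Q^*;\theta_j)\le0$, so that $q_j\ge q_j^*$ for all $j$. This forces $\mathbf q=\mathbf q^*$. Thus $\mathbf q^*$ is the unique minimizer of $W$. The same argument applies to any point at which all firms are neutral, which proves uniqueness.

Take an interior time at which a limit path $\mathbf y$ and $W(\mathbf y)$ are differentiable, $\mathbf y\ne\mathbf q^*$, and (a) and (b) apply. If $G_j(y_j,W(\mathbf y);\theta_j)=0$, this nonpositive function of time is at a maximum. Its derivative vanishes, so

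$$\dot W=-\kappa_jv_j,\qquad \kappa_j=\frac{\partial G_j/\partial x}{\partial G_j/\partial Q}. \tag{6}$$

By (4) and compactness, $\kappa_j$ is at least some constant $\kappa>0$.

If some firm is small, then $W>Q$, and some $j$ has $G_j(y_j,W;\theta_j)=0$. By (4) this firm is small, so (a) and (6) give $\dot W\le-\kappa c$.

If no firm is small, then $W-Q$ is at its minimum value of zero, so $\dot W=\sum_jv_j$. In addition (6) holds for every neutral firm. By (b), either $\dot W\le-c$ or $\dot W\le-\kappa c$.

Now apply Lemma 1 to $V=W-Q^*$, with $b$ small in the local case and $b=\max V$ in the global case. ■

**Proof of Theorem 1.** Put $\theta=2-2\varphi$. Each firm is small at $0$ and large at $K$, so an equilibrium exists by the Poincaré–Miranda theorem. It remains to verify (a) and (b) everywhere.

After relabeling the firms and shifting the origin of time, $\varphi_1=0$ and $\varphi_2=\varphi$. During a firm's year $t$, the rival's year $t$ move is in force for time $1-\varphi$. For the remaining time $\varphi$ an *adjacent* move of the rival is in force. This is $s_2^{t-1}$ for firm 1 and $s_1^{t+1}$ for firm 2. Table 1 lists the possibilities.

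Table 1: **Values of $\Theta_i^t$ in a duopoly**

| | adjacent move equals $s_i^t$ | adjacent move equals $-s_i^t$ |
|---|:---:|:---:|
| year $t$ unanimous | $2$ | $2-2\varphi$ |
| year $t$ not unanimous | $2\varphi$ | $0$ |

*Condition (a).* A small firm plans to contract only if $\Theta_i^t>2-2\varphi$. For $\varphi=0$ this never happens, and the hypotheses of Lemma 2 are trivial.

For $\varphi>0$ it requires both of the rival's moves in force during the year to equal $s_i^t$. The later of them, call it $z$, is known at the end of year $t$ and is still in force at the start of year $t+1$. So $J^t$ implies $s_i^t=z$, and $J^{t+1}$ implies $s_i^{t+1}=z$. This gives (i) and $\lambda^t_{-z}=0$. Moreover, $J^{t+1}$ requires the rival to repeat the move $z$. A firm repeats a move with probability at most $1-\varepsilon$, and never does so at the boundary. Hence (ii) holds with $\eta=\varepsilon$, and $v_i\ge\varepsilon\rho/2$.

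*Condition (b).* No firm is small, so both outputs are positive. There are three cases.

First, let both firms be large. After a unanimous year both plan to contract. Thus each contracts with conditional probability at least $1-\varepsilon$ after a unanimous year, and at least $\varepsilon$ otherwise. With $U$ the frequency of unanimous years, this gives

$$\langle s_1+s_2\rangle\le2\rho(1-2U),$$

which is negative for $U>1/2$. It also shows that the frequency $P$ of years in which both firms contract is at least $(1-\varepsilon)^2U+\varepsilon^2(1-U)=\varepsilon^2+\rho U$. Hence

$$\langle s_1+s_2\rangle=2(U-2P)\le2(1-2\rho)U-4\varepsilon^2 .$$

This bound is linear in $U$. It equals $-4\varepsilon^2$ at $U=0$ and $-\rho^2$ at $U=1/2$. The smaller of the two bounds is therefore continuous and negative on $[0,1]$, so $v_1+v_2$ is below a negative constant.

Second, let $i$ be large, $j$ neutral, and $\varphi<1/2$. Then $0<q_j<K$, and firm $j$ is $2\varphi$-small because $2\varphi<\theta$. By Table 1, firm $j$ plans to expand after every year that is not unanimous, and firm $i$ plans to contract after every unanimous year. Lemma 3 gives (b).

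Third, let $i$ be large, $j$ neutral, and $\varphi=1/2$. Now firm $i$ plans to expand only if $\Theta_i^t=0$, that is, only if both of the rival's moves equal $-s_i^t$. The argument for (a), with $-z$ in place of $z$, verifies the hypotheses of the mirror image of Lemma 2. So $v_i\le-\varepsilon\rho/2$, and either $v_j\ge\varepsilon\rho/4$ or $v_1+v_2\le-\varepsilon\rho/4$.

Lemma 4 completes the proof. ■

**Remark 1** *Consider the linear market in which price minus the common unit cost is $1-Q$, and $1/2<K<1$. Total output converges to $1/(2-\varphi)$. This is $1/2$ with a common closing date, $4/7$ with dates one quarter apart, and $2/3$ with dates two quarters apart.*

The number $2-2\varphi$ can be understood by following a single mistake. Suppose both firms produce more than the collusive output, price exceeds marginal cost, and they are contracting together. Firm 1 expands by accident. With a common closing date the price is unchanged, so firm 1 gains and firm 2 loses. Next year both expand, both lose, and both turn around. The sequence $\uparrow\downarrow,\ \uparrow\uparrow,\ \downarrow\downarrow$ repairs the mistake, and the march toward collusion resumes.

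With staggered dates, firm 1 does not feel the whole of the joint expansion. For a fraction $\varphi$ of that year its rival is still producing less than a year before. The rival's expansion therefore enters its books with weight $(1-\varphi)-\varphi=1-2\varphi$. If firm 1 gains even so, it keeps expanding, while firm 2 feels the full effect and retreats. The firms are then caught in the cycle $\uparrow\downarrow,\ \uparrow\uparrow,\ \uparrow\downarrow,\dots$, along which output grows. The process comes to rest at the outputs where the repair just begins to work.

At $\varphi=1/2$, the bounds obtained from Lemma 2 use only one fact about the rival's choices, namely that it reverses direction with probability at least $\varepsilon$. Against any such rival with the same step size, a trial & error firm that is half a year out of phase drifts toward its Cournot best reply.

## 3 More than two firms

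### 3.1 Two closing dates

Let $k\ge1$ *early* firms have closing date $0$, and let $n-k\ge1$ *late* firms have closing date $\varphi$. Write $m_i$ for the number of firms whose date differs from that of firm $i$.

**Theorem 2** *Assume (1), (2), $n\ge3$, $(1-\varepsilon)^n+\varepsilon^n>1/2$, and*

$$0<\varphi<\frac1{1+\max\{k,n-k\}} .$$

*If $\mathbf q^*$ is an equilibrium with conduct $\theta_i=n-2\varphi m_i$, then the process converges locally to $\mathbf q^*$ as $\delta\to0$.*

**Proof.** During firm $i$'s year $t$, the year $t$ moves of its own group are in force throughout, and those of the other group for time $1-\varphi$. For the remaining time the $m_i$ adjacent moves of the other group are in force. They belong to year $t-1$ if $i$ is early and to year $t+1$ if $i$ is late.

If year $t$ is not unanimous, then $D_i^t\ge1-\varphi>\varphi m_i$, so $\Theta_i^t\le n-2+2\varphi<\theta_i$. Choose a neighborhood of $\mathbf q^*$ in $(0,K)^n$ on which all firms are $(n-2+2\varphi)$-small. There, every firm plans to expand after a year that is not unanimous.

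If year $t$ is unanimous, then $\Theta_i^t\ge\theta_i$, with equality exactly when all adjacent moves equal $-s_i^t$. Consequently a large firm plans to contract if and only if the year was unanimous. A small firm plans to contract only if the year was unanimous and at least one adjacent move equals its own.

Condition (b) follows from Lemma 3, applied to any large firm $i$. Indeed, all large firms have the same plans and hence the same velocity. If no firm is small, a firm with $v_j>v_i$ must therefore be neutral.

For condition (a), let $i$ be small. We check the hypotheses of Lemma 2.

Suppose $i$ is late. Then $J^t$ implies that some early firm makes the move $s_i^t$ in year $t+1$, and $J^{t+1}$ implies that year $t+1$ is unanimous. This gives (i). The early moves of year $t+1$ are part of $H_i^t$, so at most one move $\sigma$ of firm $i$ can make that year unanimous. Even then $J^{t+1}$ fails if all early firms choose $-\sigma$ in year $t+2$. So (ii) holds with $\eta=\varepsilon^k$.

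Suppose $i$ is early. Then $J^{t+1}$ implies that some late firm made the move $s_i^{t+1}$ in year $t$. If year $t$ was unanimous, this forces $s_i^{t+1}=s_i^t$, which gives (i). In that case only one of the $\lambda^t_\sigma$ can be positive, and it is at most $1-\varepsilon$ because the rivals must match the move. If year $t$ was not unanimous, all rivals plan to expand. Since $J^{t+1}$ requires unanimity,

$$\lambda_+^t+\lambda_-^t\le(1-\varepsilon)^{n-1}+\varepsilon^{n-1}<1 .$$

So (ii) holds again, and Lemma 4 applies. ■

Theorems 1 and 2 show who profits from being out of step. In the linear market of Remark 1, the equilibrium with conduct $(\theta_j)$ gives firm $i$ the profit

$$\Pi_i=\frac{1}{\theta_i\,\bigl(1+\sum_j1/\theta_j\bigr)^2}.$$

Let firm 1 alone have a different date, so that $\theta_1=n-2(n-1)\varphi$ and $\theta_j=n-2\varphi$ for $j\ne1$. At $\varphi=0$ the formula gives an equal share of monopoly profit, and

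$$\frac{d\log\Pi_1}{d\varphi}\bigg|_{\varphi=0}=\frac{2(n-1)(n-2)}{n^2}.$$

With three or more firms, a firm whose date is slightly out of step thus earns more at this equilibrium than its share of the cartel profit. In the duopoly, by contrast, $\Pi_1=(1-\varphi)/\bigl(2(2-\varphi)^2\bigr)$ is strictly decreasing, and both firms prefer a common date.

### 3.2 Arbitrary closing dates

For a general calendar let

$$d_{ij}=\min\{|\varphi_i-\varphi_j|,\ 1-|\varphi_i-\varphi_j|\},\qquad d_i=\sum_jd_{ij}.$$

Unless all dates coincide, every $d_i$ is positive. The next result does not identify a limit, but it is global and needs no restriction on the number of firms, the spread of the dates, or the mistake probability.

**Theorem 3** *Assume (1) and (2). Let $n\ge2$ and $\varepsilon\in(0,1/2)$, and suppose the closing dates are not all equal. Then the following hold as $\delta\to0$.*

*1. The process settles globally in the closed set on which $G_i(q_i,Q;n-d_i)\le0$ for at least one firm. This set contains no equilibrium with conduct $(n,\dots,n)$.*

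*2. If the process converges to a point $\mathbf q$, even locally, then $G_i(q_i,Q;n-d_i)\le0$ for every firm. If all $q_i$ are positive, a small common reduction of outputs raises the profit of every firm.*

**Proof.** Note that $1\le n-d_i<n$. We first show that an $(n-d_i)$-small firm always has

$$v_i\ge\varepsilon^{n-1}\rho/2. \tag{7}$$

Such a firm plans to contract only if $D_i^t<d_i/2$. For each rival $j$ with $d_{ij}>0$, let $z_j$ be its move in force at the end of firm $i$'s year $t$. This move is in force for at least $d_{ij}$ of that year and for at least $d_{ij}$ of the next. Put

$$\Delta(\sigma)=\sum_{j:\,z_j\ne\sigma}d_{ij}.$$

Then $D_i^t\ge\Delta(s_i^t)$ and $D_i^{t+1}\ge\Delta(s_i^{t+1})$. Since $\Delta(+1)+\Delta(-1)=d_i$, at most one $\sigma$ has $\Delta(\sigma)<d_i/2$, and it is determined by $H_i^t$. This gives (i) of Lemma 2 and shows that at most one $\lambda_\sigma^t$ is positive.

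With conditional probability at least $\varepsilon^{n-1}$, all these rivals reverse direction at their next closing date. Each of them then opposes firm $i$ for at least $d_{ij}$ of its year $t+1$, so $D_i^{t+1}\ge d_i$ and $J^{t+1}$ fails. Thus (ii) holds with $\eta=\varepsilon^{n-1}$, which proves (7).

For part 1 let $V=\min_iG_i(q_i,Q;n-d_i)$. Where $V>0$, all firms satisfy (7), so by (4) $V$ decreases at a rate bounded away from zero. Lemma 1 applies with $b\ge\max V$. At an equilibrium with conduct $(n,\dots,n)$ we have $V=\min_i d_iq_i|p'(Q)|>0$.

For part 2, convergence implies that for all $r,\zeta>0$ and small $\delta$ there are $\zeta$-typical runs of $1/\delta$ years that stay within $r$ of $\mathbf q$. So the constant path at $\mathbf q$ is a limit path. By (7), no firm $i$ is $(n-d_i)$-small at $\mathbf q$. Finally, the derivative of $\Pi_i$ in the direction $(1,\dots,1)$ is $G_i(q_i,Q;n)$. For $q_i>0$ this is strictly less than $G_i(q_i,Q;n-d_i)$, hence negative. ■

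The gap does not vanish in large markets. If $n$ is even and the dates are spread evenly over the year, then $d_i=n/4$. In the linear market any limit must then have $Q\ge4/7$, against a monopoly output of $1/2$.

## 4 Conclusion

Trial & error learners need no information about their rivals in order to collude, but on a fine grid full collusion does require a common calendar. In a duopoly the offset between closing dates fixes conduct exactly. It moves the market continuously from the collusive outcome to Cournot–Nash while the learning rule stays the same.

This suggests a laboratory test. Subjects in a continuously running duopoly would receive periodic profit statements and revise their outputs only on receiving one. Treatments would differ only in the offset between the statements. If subjects follow the rule, with small steps and some mistakes, total output in the linear market should be close to $1/(2-\varphi)$.

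Two questions remain open. The first is the exact limit with three or more closing dates, for which Theorem 3 gives only a bound. The second concerns the order of limits. Without mistakes, a joint contraction does not stop at the equilibrium of Theorem 1 when $\varphi>0$. The results here therefore rely on steps being small relative to the mistake probability, and they make no claim about the case in which mistakes vanish first.
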